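\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\topic}[1]{\subsubsection*{#1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rnd}{\operatorname{round}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}

\title{On the memory needed to outperform stochastic gradient descent\\ in Monte Carlo least-squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Monte Carlo least-squares problem, $m$ residuals and their Jacobian with respect to $n$ unknowns are available only through unbiased samples. Pfeiffer and Sato showed that stochastic gradient descent (SGD) with $N$ samples per iteration is asymptotically inefficient on such problems. Their \textit{increasing precision} method removes the excess error, using running sums of the residual and the Jacobian. We determine how much memory this improvement needs, for the minimax error on linear problems with Gaussian noise, as $m$ and the number of iterations grow with $n$ and $N$ fixed. For $N\ge2$, no method that carries $o(m)$ bits between iterations improves on the \textit{exact error constant of SGD}, although that constant can exceed the one of increasing precision by an arbitrarily large factor. This holds even for an optimizer with unlimited memory that exchanges $o(m)$ bits per iteration with the sampler. For horizons subexponential in $m$ we also prove matching upper bounds. Coming within a factor $1+\varepsilon$ of increasing precision takes $\Theta(m\log(1/\varepsilon))$ bits for small $\varepsilon$, with constants independent of $n$. With $N=1$ and $bm$ bits, the best error constant is $\Theta(1/b)$ for small $b$.
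\end{abstract}

\section{Introduction}
\label{sec:intro}

A \textit{Monte Carlo least-squares} (MCLS) problem asks for the minimizer $x^*$ of
\begin{equation}
f(x)=\tfrac12\|Q(x)\|^2,\qquad Q:\R^n\to\R^m,
\end{equation}
given a sampler that returns unbiased, possibly correlated, estimates $(\hat Q,\hat J)$ of $Q(x)$ and of its Jacobian $J(x)$. We are interested in the case of many residuals and few unknowns, as when a handful of material parameters are fitted to all the pixels of an image.

From $N\ge 2$ independent samples at one point, Pfeiffer and Sato~\cite{PS} form the unbiased gradient estimate
\begin{equation}
\widehat{\nabla f}_N=\frac1{N(N-1)}\sum_{i\ne l}\hat J_i^\top\hat Q_l,
\qquad
\Var[\widehat{\nabla f}_N]=\frac{\Sigma_A^2}{N}+\frac{\Sigma_B^2}{N(N-1)} .
\label{eq:ustat}
\end{equation}
Let $S=\nabla^2f(x^*)$. After $t$ samples, optimally preconditioned stochastic gradient descent (SGD) with this estimate has mean square error asymptotic to
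\begin{equation}
\frac1t\tr\Big\{S^{-1}\Big(\Sigma_A^2+\frac{\Sigma_B^2}{N-1}\Big)S^{-1}\Big\}.
\label{eq:sgd}
\end{equation}
The central observation of~\cite{PS} is that the $\Sigma_B^2$ term can be avoided, because reducing a batch to a gradient discards information. Their \textit{increasing precision} method (IP) lets the batch size grow, and their \textit{hybrid} method pairs each new sample with averages of the old ones. Run on a stream of samples, both maintain a residual and a Jacobian, or $m(n+1)$ numbers. SGD carries only $n$ numbers from one iteration to the next.

Can the same gain be had with a small state, perhaps by reducing each batch to something better than a gradient? We show that it cannot, even in part. On a family of linear problems with Gaussian noise (Section~\ref{sec:family}), every method that carries $o(m)$ bits between iterations has worst-case error at least $1-o(1)$ times Equation~\ref{eq:sgd} (Section~\ref{sec:lower}). Here $m,t\to\infty$ at arbitrary relative speed, with $n$ and $N$ fixed. The bound also covers an optimizer with unlimited memory, provided it exchanges $o(m)$ bits with the sampler per batch. Thus the full SGD constant, including the factor $1/(N-1)$, is an information-theoretic limit for these methods.

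We then find the order of the memory that the gain does require. For an error within $1+\varepsilon$ of IP, one needs $\frac12\log_2(1/\varepsilon)-O(1)$ bits per residual. If $\log t=o(m)$, then $3\log_2(1/\varepsilon)+O(1)$ bits per residual suffice, by a method that never stores a Jacobian (Section~\ref{sec:upper}). The $O(1)$ terms depend only on $N$ and on the signal-to-noise ratio. Section~\ref{sec:limits} discusses the scope of these results, and Section~\ref{sec:analysis} contains the formal statements and proofs.

\subsection{Related work}

\topic{Methods for MCLS}
In ordinary smooth stochastic optimization, averaged SGD is locally asymptotically minimax~\cite{PJ,DR}, so additional memory cannot improve its error constant. MCLS is a compositional problem, for which~\cite{PS} shows that the situation is different. That paper gives no lower bound for general methods that see the pairs $(\hat Q,\hat J)$. Multiplying a fresh Jacobian by a moving average of residuals is the idea of stochastic compositional gradient descent~\cite{WFL}, and asymptotic normality is known for methods of this kind~\cite{ZL}. Our upper bound combines that idea with unbiased rounding, as used in~\cite{QSGD}. The main contribution of this article is the lower bound.

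\topic{Estimation with limited memory or communication}
Trade-offs between memory and sample size are known for regression~\cite{SD,SSV}, for detecting correlations~\cite{DS}, and for testing uniformity~\cite{DGKR}, which like MCLS involves a quadratic functional. These results concern orders of magnitude. Separating SGD from IP requires the leading constant, since both converge at rate $1/t$. To our knowledge, no earlier result identifies Equation~\ref{eq:sgd} as the optimal error under a memory or communication constraint.

\topic{Ideas used in the proofs}
We bound the Fisher information of short messages, add it over iterations, and apply the van Trees inequality~\cite{GL}, following Barnes, Han and \"Ozg\"ur~\cite{BHO}. Their bound on the trace of the information is not enough here, because a few bits can retain almost all the information in any one fixed direction. Our key estimate, Lemma~\ref{lem:R}, is a two-message, Fisher information analogue of the theorem of Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} on estimating a correlation, which is related to the gap-Hamming problem~\cite{CR}. They also use common randomness to reduce a nonzero correlation to zero. What is new is a perturbation of the MCLS problem whose score is exactly the error of Equation~\ref{eq:ustat} plus a correlation score of that type. Lemma~\ref{lem:ell} uses the entropy argument behind Shannon's lower bound in rate-distortion theory~\cite{CT}.

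\section{Preliminaries}

This section defines the class of methods and the family of problems, and evaluates the constants of SGD and IP on that family.

\subsection{Remarks on notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^2}=E[X^2]^{1/2}$. For a random vector, $\Var$ is the covariance matrix, and $\preceq$ is the positive semidefinite order. The operation $\rnd_h$ moves each coordinate of a vector, independently, to one of the two adjacent multiples of $h$, with probabilities that preserve the mean. Its error has covariance at most $(h^2/4)I$.

\subsection{Assumptions on the methods}
\label{sec:model}
Fix a batch size $N\ge1$. An \textit{$s$-bit method} consists of an optimizer and a sampler that interact for $k$ iterations. In iteration $i$:
\begin{enumerate}
\item The optimizer sends a message $M_i\in\{0,1\}^s$, computed from all earlier replies.
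\item The sampler draws $N$ fresh pairs $(\hat Q,\hat J)$ at points of its choice. It returns a reply $W_i\in\{0,1\}^s$, computed from these pairs and $M_i$.
\end{enumerate}
The output $\hat x$ is a function of $W_1,\dots,W_k$. As in~\cite{PS}, the cost is the number of pairs, $t=Nk$. All maps are arbitrary measurable functions. They may depend on $i$, on $k$, on the family of problems, and on a shared random seed that is not charged for.

The method has \textit{$s$ bits of memory} if, in addition, $M_{i+1}=W_i$ and $\hat x$ is computed from $W_k$ alone. This describes any algorithm whose state between batches fits in $s$ bits. Our lower bounds hold for all $s$-bit methods, and our upper bounds use only $s$ bits of memory.

\subsection{A family of linear problems}
\label{sec:family}
A problem is a pair $\theta=(Z,\Gamma)$, with $Z=[A,\,y]\in\R^{m\times(n+1)}$ and $\Gamma$ positive definite of size $n+1$. A sample is generated from $\hat Z=[\hat A,\,\hat y]$, where the rows of $\hat Z-Z$ are independent $\mathcal N(0,\Gamma)$ vectors, by
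\[
\hat Q(x)=\hat Ax-\hat y,\qquad \hat J(x)=\hat A .
\]
Thus $S=A^\top A$ and $x^*=S^{-1}A^\top y$. A sample at any point determines $\hat Z$, so we may regard the sampler as receiving $\hat Z$ itself.

Fix any two positive definite matrices $\Phi,\Gamma_0$ of size $n+1$, and let
\[
\cP_m=\big\{(Z,\Gamma):\ \|Z^\top Z/m-\Phi\|_F\le\delta,\ \ \|\Gamma-\Gamma_0\|_F\le\delta\big\},\qquad \delta=m^{-1/3}.
\]
A method for $\cP_m$ therefore knows the Hessian and the noise covariance up to a factor $1+o(1)$. It does not know how the columns of $Z$ are oriented in $\R^m$. We measure it by its normalized worst-case error
\[
\cR=\sup_{\theta\in\cP_m}\ mt\,E_\theta\big[\|\hat x-x^*\|^2\big].
\]
The signal-to-noise ratio enters through numbers $0<\tau\le\bar\tau$ such that
\[
\tau\Gamma_0\preceq\Phi\preceq\bar\tau\Gamma_0,
\qquad\text{and we put } K=\max\{\bar\tau,1/\tau\}\ge1 .
\]

\subsection{The performance of SGD and IP on this family}
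\label{sec:constants}
Let $S_0$ be the upper left $n\times n$ block of $\Phi$, and let $x_0$ be the value of $x^*$ when $Z^\top Z=m\Phi$. For $j=1,\dots,n$, with $e_j$ the $j$-th coordinate vector, define
\[
v=\begin{bmatrix}x_0\\-1\end{bmatrix},\qquad u_j=\begin{bmatrix}S_0^{-1}e_j\\0\end{bmatrix}.
\]
The normal equations say that $u_j^\top\Phi v=0$. Put
\begin{align*}
p_j&=(u_j^\top\Gamma_0u_j)(v^\top\Gamma_0v),\\
\alpha_j&=(u_j^\top\Phi u_j)(v^\top\Gamma_0v)+(v^\top\Phi v)(u_j^\top\Gamma_0u_j),\\
\beta_j&=p_j+(u_j^\top\Gamma_0v)^2,
\end{align*}
and let $V_A=\sum_j\alpha_j$ and $V_B=\sum_j\beta_j$. We will often use
\begin{equation}
2\tau p_j\le\alpha_j\le2\bar\tau p_j,\qquad p_j\le\beta_j\le2p_j .
\label{eq:compare}
\end{equation}

The matrices in Equation~\ref{eq:ustat} are $\Sigma_A^2=\Var[J^\top\epsilon_Q+\epsilon_J^\top Q]$ and $\Sigma_B^2=\frac12\Var[\epsilon_J^\top\epsilon_Q'+\epsilon_J'^\top\epsilon_Q]$, where $(\epsilon_Q,\epsilon_J)$ and $(\epsilon_Q',\epsilon_J')$ are the errors of two independent samples~\cite{PS}. Adding the contributions of the $m$ independent rows gives
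\begin{equation}
(S_0^{-1}\Sigma_A^2S_0^{-1})_{jj}=m(\alpha_j+o(1)),\qquad (S_0^{-1}\Sigma_B^2S_0^{-1})_{jj}=m(\beta_j+o(1)),
\label{eq:rows}
\end{equation}
uniformly on $\cP_m$ and for $\|x-x_0\|=O(\delta)$. Since $S/m\to S_0$, the constants of~\cite{PS} become, in the normalization of $\cR$,
\[
V_A+\frac{V_B}{N-1}\quad\text{for SGD},\qquad V_A\quad\text{for IP}.
\]
Their ratio is unbounded. For $\Phi=\tau I$ and $\Gamma_0=I$ it equals $1+1/(2\tau(N-1))$.

\section{The lower bounds}
\label{sec:lower}

Let $m,t\to\infty$ with $\limsup s/m\le b$, so that $b$ is the number of bits per residual. Theorem~\ref{thm:main} shows that every $s$-bit method satisfies
\begin{equation}
\liminf\cR\ \ge\ \frac{(N-1)V_A+V_B}{\big(\sqrt{N-1}+\sqrt{10(2+1/\tau)\,b}\,\big)^2}.
\label{eq:main}
\end{equation}
For $b=0$ and $N\ge2$, the right side is the constant of SGD. A rounded version of SGD attains it with $\lceil n\log_2(mt)\rceil$ bits (Theorem~\ref{thm:sgd}). Hence raising the memory from logarithmic to any $o(m)$ gains nothing to leading order. For $N=1$, the batch size of the hybrid method, the right side is proportional to $1/b$. With $o(m)$ bits, the error is then not even of the same order as that of IP.

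The reason can be described informally. The statistic behind the constant $V_A$ is $J^\top\hat Q+\hat J^\top Q$. It has only $n$ entries, but computing it requires the long vectors in $J$ and $Q$. The optimizer may have learned them accurately, yet it cannot describe them to the sampler. To the sampler, a slightly stronger signal in unknown directions looks like slightly stronger noise in the batch mean. Telling these apart means measuring the correlation between the batch mean and $Z$, and an exchange of $s$ bits carries only $O(s)$ Fisher information about that correlation. The usable information, of order $m$, is that of Equation~\ref{eq:ustat}.

For large $b$ a second bound is stronger. Theorem~\ref{thm:exp} shows that
\begin{equation}
\liminf\cR\ \ge\ V_A+\Big(\frac{\tau}{\bar\tau}\Big)^2\frac{4^{-b}\,V_B}{4N+2/\tau}.
\label{eq:exp}
\end{equation}
In particular, no method with $O(m)$ bits reaches the constant of IP exactly.

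\section{The residual-only method}
\label{sec:upper}

Both of our upper bounds use the same outer loop. Choose $\rho=\Theta(\delta)$ such that $\|x^*-x_0\|\le\rho$ on $\cP_m$, and let $\Pi$ be the projection onto the ball of radius $\rho$ about the origin. Starting from $x_1=x_0$, set
\begin{equation}
x_{l+1}=x_0+\rnd_{1/(mt)}\Big(\Pi\Big(x_l-x_0-\frac{S_0^{-1}g(x_l)}{lm}\Big)\Big).
\label{eq:outer}
\end{equation}
With $g=\widehat{\nabla f}_N$, this is Hessian-preconditioned SGD in finite precision.

The \textit{residual-only method} uses a different estimate $g$. It has two parameters, an accuracy $\varepsilon\in(0,1]$ and a number of blocks $P\ge1$. Put
\[
\sigma^2=v^\top\Gamma_0v,\qquad \zeta=\frac{\varepsilon^2}{100K},\qquad h=\zeta^{3/2}\sigma,
\]
and fix a multiple $L$ of $N$ with $L\ge10/(\varepsilon\zeta)$. If $P>1$, multiply every sample on the left by the same uniformly random orthogonal matrix $O$, taken from the seed. If $P=1$, take $O=I$. Divide the rows into $P$ blocks of at most $m'=\lceil m/P\rceil$ rows each.

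To compute $g(x)$, process the blocks one after another. For each block take $L$ fresh samples at $x$, keep only the rows of that block, and run
\begin{equation}
r_0=0,\qquad r_i=\rnd_h\big((1-\zeta)r_{i-1}+\zeta\hat Q_i\big),\qquad i=1,\dots,L .
\end{equation}
With $w_i=1-(1-\zeta)^i$, the estimate is
\begin{equation}
g(x)=\frac1\Lambda\sum_{\text{blocks}}\ \sum_{i=1}^L\hat J_i^\top r_{i-1},\qquad \Lambda=\sum_{i=1}^Lw_{i-1}.
\label{eq:g}
\end{equation}
The double sum is kept in an accumulator, to which $\rnd_1$ is applied after each addition. The state consists of the iterate, the accumulator, and one vector $r_i$ of length at most $m'$.

Theorem~\ref{thm:res} shows that, if $\log t=o(m)$, this method achieves
\begin{equation}
\limsup\cR\le(1+\varepsilon)PV_A
\quad\text{with}\quad
\frac mP\Big(15+2\log_2K+3\log_2\frac1\varepsilon\Big)\ \text{bits of memory}.
\label{eq:upper}
\end{equation}

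\subsection{Comparison with the lower bounds}
First take $P=1$. Then $3\log_2(1/\varepsilon)+O(\log 2K)$ bits per residual suffice for the constant $(1+\varepsilon)V_A$. Conversely, $V_B\ge V_A/(2K)$ by Equation~\ref{eq:compare}, so Equation~\ref{eq:exp} shows that this constant requires
\[
b\ge\tfrac12\log_2(1/\varepsilon)-O(\log 2KN).
\]
Neither bound involves $n$. The memory needed is that of one residual vector, and the factor $n+1$ in the state of the hybrid method can be removed.

Next let $N=1$ and $0<b\le1$. Using $\varepsilon=1$ in Equation~\ref{eq:upper}, the best constant with $bm$ bits lies between
\[
\frac{V_B}{10(2+1/\tau)\,b}\qquad\text{and}\qquad 2\Big\lceil\frac{15+2\log_2K}{b}\Big\rceil V_A .
\]
Both are $\Theta(V_A/b)$, with constants depending only on $K$. In this range, memory and samples can be exchanged in inverse proportion, and no better exchange is possible.

\section{Limitations and generalizations}
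\label{sec:limits}
\begin{itemize}
\item The lower bounds apply to any class of MCLS problems that contains $\cP_m$. They are worst-case bounds, and do not exclude savings when the residual is known to be sparse or smooth. The upper bounds are proved on $\cP_m$ only, and use $\Phi$ and $\Gamma_0$ for tuning.
\item Work space within a batch is free, which strengthens the lower bounds. The case $N=1$ charges for everything kept between samples. The seed is also free. Only the method with $P>1$ needs to reread it, for the matrix $O$.
\item If $\Gamma$ is known exactly, the obstruction persists with $N$ in place of $N-1$. In the proof of Theorem~\ref{thm:main}, fix $\Gamma=\Gamma_0$, take $\Delta=0$, and replace $N-1$ by $N$ in $H$. The score becomes $N^{3/2}\ell+Nq(\Xi)-NR$, and the bound for $b=0$ becomes $V_A+V_B/N$.
\item The optimal constant is determined exactly at $b=0$ and in the limit $b\to\infty$. We do not determine it at intermediate values of $b$, nor do we close the gap between the factors $\frac12$ and $3$ above.
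\end{itemize}

\section{Theoretical analysis}
\label{sec:analysis}

Section~\ref{sec:one} bounds the information in a single reply, and Section~\ref{sec:lowerproof} deduces the lower bounds. Section~\ref{sec:upperproof} analyzes the two methods. We use the following assumptions.

\begin{assumption}
\label{ass:limit}
The quantities $n,N,\Phi,\Gamma_0$ are fixed, $m\to\infty$, and $t=t(m)\to\infty$.
\end{assumption}
\begin{assumption}
\label{ass:bits}
For each $m$ the method is an $s$-bit method, with $\limsup s/m\le b<\infty$.
\end{assumption}

Asymptotic terms may depend on the fixed quantities. They are uniform over the problems in $\cP_m$, the maps that define the method, and the iterations.

\subsection{The information in one reply}
\label{sec:one}

In this subsection and the next we fix the seed and draw $\theta$ from a prior $\pi$. Under $\pi$, the rows of $Z$ are independent $\mathcal N(0,\Phi)$ vectors. Independently, $\Gamma$ is uniform on the symmetric matrices with $\|\Gamma-\Gamma_0\|_F\le\delta$, all of which are positive definite for large $m$. We also fix $j$ and drop it from $u_j,p_j,\alpha_j,\beta_j$.

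Consider one iteration, with message $M$, samples $Z+\Xi_1,\dots,Z+\Xi_N$ and reply $W$. Given $\Gamma$, the $\Xi_i$ are independent of $(Z,M)$. Nothing is assumed about how $M$ depends on $Z$. Define $\Xi=N^{-1/2}\sum_i\Xi_i$ and
\begin{align*}
\ell&=(Zu)^\top\Xi v+(Zv)^\top\Xi u,\\
q(\Xi)&=(\Xi u)^\top\Xi v-m\,u^\top\Gamma v,\\
R&=q(\Xi)-N^{-1/2}(Z\Phi^{-1}\Gamma u)^\top\Xi v .
\end{align*}
Since $u^\top\Phi v=0$, we have $E[\ell^2]=m(\alpha+o(1))$.

In the following construction and in the next two proofs, we condition on $\Gamma$. The estimates are uniform in $\Gamma$ and can be averaged at the end. Let $\Xi^\circ$ be a copy of $\Xi$, independent of everything else, and put
\[
\Xi'=\frac{\Xi+\Xi^\circ}2,\qquad \Xi''=\frac{\Xi-\Xi^\circ}2,\qquad Y=\sqrt N Z+\Xi' .
\]
The matrices $\Xi'$ and $\Xi''$ are independent, with row covariance $\Gamma/2$. The batch is a function of $Y+\Xi''$ and of the centered matrices $\Xi_i-\Xi/\sqrt N$. These centered matrices and $\Xi''$ are jointly independent of $(Z,M,Y)$. Therefore
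\begin{equation}
\text{given $(M,Y)$, the pair $(W,\Xi'')$ is independent of $Z$, and $\Xi''$ has its unconditional law.}
\label{eq:ci}
\end{equation}
In particular, $\Xi''$ and $Z$ are independent given $\cG=\sigma(M,W,Y)$.

The variance of $R$ is of order $m$. The first lemma shows that at most $O(s)$ of it survives in the reply.

\begin{lemma}
\label{lem:R}
Under Assumption~\ref{ass:limit}, in every iteration of an $s$-bit method,
\[
\big\|E[R\mid M,W,\theta]\big\|_{L^2}^2\le(1+o(1))\,10\,s\,p\,\Big(2+\frac1{N\tau}\Big).
\]
\end{lemma}
\begin{proof}
Let $F=2\Xi'-N^{-1/2}Z\Phi^{-1}\Gamma$, which is a function of $(Y,Z)$. The covariance between a row of $F$ and the same row of $Y$ is $\Gamma-\Gamma\Phi^{-1}\Phi=0$. Hence $F$ is independent of $Y$. Its row covariance is $2\Gamma+\Gamma\Phi^{-1}\Gamma/N$.

Put $R'=2(Fu)^\top\Xi''v$. Averaging $R'$ over $\Xi^\circ$ gives $R$. Since $(M,W,Z)$ does not involve $\Xi^\circ$, Jensen's inequality gives
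\[
\|E[R\mid M,W,Z]\|_{L^2}=\|E[R'\mid M,W,Z]\|_{L^2}\le\|E[R'\mid\cG,Z]\|_{L^2}.
\]
Write $R'=c\,\omega^\top\omega'$, where $\omega$ and $\omega'$ are $Fu$ and $\Xi''v$ rescaled to be standard Gaussian vectors in $\R^m$. Because $\Gamma_0\Phi^{-1}\Gamma_0\preceq\Gamma_0/\tau$,
\[
c^2=2(v^\top\Gamma v)\,u^\top\Big(2\Gamma+\frac{\Gamma\Phi^{-1}\Gamma}N\Big)u\le(1+o(1))\,2p\,\Big(2+\frac1{N\tau}\Big).
\]
Let $\bar\omega=E[\omega'\mid\cG]$ and $B(M,Y)=E[\bar\omega\bar\omega^\top\mid M,Y]$. By Equation~\ref{eq:ci},
\[
E[R'\mid\cG,Z]=c\,\omega^\top\bar\omega,\qquad E[(\omega^\top\bar\omega)^2]=E[\omega^\top B(M,Y)\,\omega].
\]
It remains to bound the last expectation by $5s$.

The matrix $B(\mu,Y)$ is defined for every message $\mu$, by running the sampler with that message. Jensen's inequality gives $0\preceq B(\mu,Y)\preceq I$. If an event has probability $\eta>0$ and $\omega'$ has conditional mean $z$ on it, then
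\[
e^{\|z\|^2}\le E[e^{z^\top\omega'}\mid\text{event}]\le e^{\|z\|^2/2}/\eta ,
\]
so $\|z\|^2\le2\ln(1/\eta)$. Apply this to each value of $W$. The entropy of $W$ is at most $s\ln 2$, so $\tr B(\mu,Y)\le2s\ln2$.

By convexity, $-\ln(1-2\lambda/3)\le\lambda\ln3$ for $\lambda\in[0,1]$. Since $\omega$ is independent of $Y$, for each fixed $\mu$ we get
\[
E\big[e^{\omega^\top B(\mu,Y)\omega/3}\big]=E\big[\det(I-\tfrac23B(\mu,Y))^{-1/2}\big]\le e^{s\ln2\ln3}.
\]
There are $2^s$ messages. Hence, however $M$ depends on $\omega$,
\[
E[\omega^\top B(M,Y)\,\omega]\le3\ln\sum_\mu E\big[e^{\omega^\top B(\mu,Y)\omega/3}\big]\le3(1+\ln3)\,s\ln2\le5s. \qedhere
\]
\end{proof}

The second lemma shows that a fixed fraction of the variance of $\ell$ is always lost.

\begin{lemma}
\label{lem:ell}
Under Assumptions~\ref{ass:limit} and~\ref{ass:bits},
\[
\big\|E[\ell\mid M,W,\theta]\big\|_{L^2}^2\le m(\alpha-\gamma+o(1)),
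\qquad\text{where }\gamma=\Big(\frac\tau{\bar\tau}\Big)^2\frac{4^{-b}\beta}{4N+2/\tau}.
\]
\end{lemma}
\begin{proof}
The left side is at most $E[\ell^2]-E[\Var[\ell\mid\cG,Z]]$, so we bound the second term from below. Define the vectors $z=(Zu,Zv)$ and $\xi=(\Xi''v,\Xi''u)$ in $\R^{2m}$. Then $\ell-z^\top\xi$ is a function of $(Y,Z)$. Equation~\ref{eq:ci} and the inequality of arithmetic and geometric means give
\begin{align}
E[\Var[\ell\mid\cG,Z]]&=E\big[z^\top\Var[\xi\mid\cG]\,z\big]\ge E\big[\tr\{\Var[\xi\mid\cG]\Var[z\mid\cG]\}\big]\nonumber\\
&\ge2m\,E\big[(\det\Var[\xi\mid\cG]\,\det\Var[z\mid\cG])^{1/(2m)}\big].
\label{eq:amgm}
\end{align}

Conditioning on $s$ bits lowers the differential entropy $\mathsf h$ by at most $s\ln2$. By Equation~\ref{eq:ci},
\[
\mathsf h(\xi\mid\cG)\ge \mathsf h(\xi)-s\ln2,\qquad
\mathsf h(z\mid\cG)=\mathsf h(z\mid M,Y)\ge\mathsf h(z\mid Y)-s\ln2 .
\]
The law of $\xi$ and the conditional law of $z$ given $Y$ are Gaussian, and Gaussian laws maximize entropy for a given covariance. Thus
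\[
E\big[\ln\det\Var[\xi\mid\cG]+\ln\det\Var[z\mid\cG]\big]\ge\ln\det\Var[\xi]+\ln\det\Var[z\mid Y]-4s\ln2 .
\]

For a positive definite $C$, write $d(C)=(u^\top Cu)(v^\top Cv)-(u^\top Cv)^2$. This is increasing in $C$, and it is positive because $u$ and $v$ are linearly independent. Given $Y$, the rows of $Z$ are independent with covariance
\[
\Psi=(\Phi^{-1}+2N\Gamma^{-1})^{-1}\succeq(1-o(1))\,\frac{\Gamma_0}{2N+1/\tau}.
\]
We have $\det\Var[\xi]=d(\Gamma/2)^m$ and $\det\Var[z\mid Y]=d(\Psi)^m$. By Jensen's inequality, Equation~\ref{eq:amgm} is therefore at least
\[
2m\,4^{-s/m}\sqrt{d(\Gamma/2)\,d(\Psi)}\ \ge\ (1-o(1))\,\frac{m\,4^{-b}\,d(\Gamma_0)}{2N+1/\tau}.
\]
Finally, $u^\top\Phi v=0$ and Equation~\ref{eq:compare} give $d(\Gamma_0)\ge d(\Phi)/\bar\tau^2\ge(\tau/\bar\tau)^2p\ge(\tau/\bar\tau)^2\beta/2$.
\end{proof}

\subsection{Lower bounds for all methods}
\label{sec:lowerproof}

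Let $H(\Gamma)$ and $\Delta(\Gamma)$ be square matrices of size $n+1$, with $\Delta$ symmetric, whose entries are polynomials in $\Gamma$ that do not depend on $m$. Write $\partial$ for the derivative along the vector field $a(\theta)=(ZH,\Delta)$. Applying $\partial$ to the log-density of one batch gives the score
\begin{equation}
U=\sum_{i=1}^N\Big(\tr\{ZH\Gamma^{-1}\Xi_i^\top\}+\tfrac12\tr\{\Xi_i\Gamma^{-1}\Delta\Gamma^{-1}\Xi_i^\top\}-\tfrac m2\tr\{\Gamma^{-1}\Delta\}\Big).
\label{eq:score}
\end{equation}
The Gram matrix $G=Z^\top Z/m$ satisfies $\partial G=H^\top G+GH$. Differentiating the normal equations shows that, uniformly on $\cP_m$,
\begin{equation}
\partial x_j^*=-D+o(1),\qquad D=u^\top\Phi H(\Gamma_0)v+v^\top\Phi H(\Gamma_0)u .
\label{eq:D}
\end{equation}
We need the following form of the van Trees inequality.

\begin{lemma}
\label{lem:vt}
Under Assumption~\ref{ass:limit}, suppose that $D>0$ and that, uniformly over iterations and seeds, $\|E[U\mid M,W,\theta]\|_{L^2}^2\le mN(\cI+o(1))$ for a constant $\cI\ge0$. Then, uniformly over seeds,
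\[
\liminf\ mt\,E\big[(\hat x_j-x_j^*)^2\,\mathbf 1_{\theta\in\cP_m}\big]\ge D^2/\cI ,
\]
where the right side is $+\infty$ if $\cI=0$.
\end{lemma}
\begin{proof}
The transcript $\cT=(W_1,\dots,W_k)$ takes finitely many values. Its probability $P_\theta(\cT)$ is a product of $k$ factors, each the Gaussian measure of the set of batches that produce a given reply to a given message. Each factor is smooth in $\theta$, and is either always positive or always zero. Hence
\[
\partial\ln P_\theta(\cT)=\sum_{i=1}^kE[U^{(i)}\mid M_i,W_i,\theta],
\]
where $U^{(i)}$ is the score of batch $i$. Given $\theta$, the summands are martingale differences. It follows that $\|\partial\ln P_\theta(\cT)\|_{L^2}^2\le mt(\cI+o(1))$.

Choose a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ up to $\delta-2m^{-1/2}$, vanishes beyond $\delta-m^{-1/2}$, and satisfies $|\chi_0'|\le2\sqrt m$. Put
\[
\chi(\theta)=\chi_0(\|G-\Phi\|_F)\,\chi_0(\|\Gamma-\Gamma_0\|_F).
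\]
This function is smooth, has compact support in the interior of $\cP_m$, and satisfies $\partial\chi=O(\sqrt m)$. Also $E[\chi]\to1$, because $E[\|G-\Phi\|_F^2]=O(1/m)$ and $m^{-1/2}=o(\delta)$. Identifying $\pi$ with its density, define
\[
U_0=\frac{\operatorname{div}(\pi\chi a)}\pi=\partial\chi+\chi\big(m\tr H-\tr\{ZH\Phi^{-1}Z^\top\}+\operatorname{div}_\Gamma\Delta\big).
\]
Given $\Gamma$, the first two terms in parentheses form a sum of $m$ independent centered variables of bounded variance. The third is bounded. So $\|U_0\|_{L^2}=O(\sqrt m)$.

For each $\cT$, the divergence of the compactly supported field $(\hat x_j(\cT)-x_j^*)P_\theta(\cT)\pi\chi a$ integrates to zero. Summing over $\cT$ gives
\[
E[\chi\,\partial x_j^*]=E\big[(\hat x_j-x_j^*)\,(\chi\,\partial\ln P_\theta(\cT)+U_0)\big].
\]
The last factor vanishes outside $\cP_m$. By Equation~\ref{eq:D} and the Cauchy--Schwarz inequality,
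\[
D-o(1)\le\big\|(\hat x_j-x_j^*)\mathbf 1_{\theta\in\cP_m}\big\|_{L^2}\Big(\sqrt{mt(\cI+o(1))}+O(\sqrt m)\Big).
\]
Since $t\to\infty$, the claim follows.
\end{proof}

The prior does not depend on $j$. Adding the bounds of Lemma~\ref{lem:vt} over $j$ and averaging over the seed therefore gives a lower bound on $\liminf\cR$.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:limit} and~\ref{ass:bits}, for every $N\ge1$,
\[
\liminf\cR\ \ge\ \frac{(N-1)V_A+V_B}{\big(\sqrt{N-1}+\sqrt{10(2+1/\tau)\,b}\,\big)^2}.
\]
In particular, if $s=o(m)$, then $\liminf\cR\ge V_A+V_B/(N-1)$ for $N\ge2$, and $\cR\to\infty$ for $N=1$.
\end{theorem}
\begin{proof}
Take
\[
H=(N-1)(uv^\top+vu^\top)\Gamma+\Phi^{-1}\Gamma uv^\top\Gamma,\qquad \Delta=-\Gamma(uv^\top+vu^\top)\Gamma .
\]
Using $u^\top\Phi v=0$, at $\Gamma=\Gamma_0$ we find
\begin{align*}
u^\top\Phi Hv&=(N-1)(u^\top\Phi u)(v^\top\Gamma_0v)+p,\\
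v^\top\Phi Hu&=(N-1)(v^\top\Phi v)(u^\top\Gamma_0u)+(u^\top\Gamma_0v)^2 .
\end{align*}
Thus $D=(N-1)\alpha+\beta$. Equation~\ref{eq:score} becomes
\[
U=(N-1)\sqrt N\,\ell+\sqrt N\,(Z\Phi^{-1}\Gamma u)^\top\Xi v-\sum_iq(\Xi_i).
\]
Since $Nq(\Xi)-\sum_iq(\Xi_i)=\sum_{i\ne l}(\Xi_iu)^\top\Xi_lv$, this can be written as
\begin{equation}
U=\psi-NR,\qquad \psi=(N-1)\sqrt N\,\ell+\sum_{i\ne l}(\Xi_iu)^\top\Xi_lv .
\end{equation}
For $N\ge2$, $\psi$ is exactly $N(N-1)$ times the $j$-th coordinate of the preconditioned SGD noise $S_0^{-1}(\widehat{\nabla f}_N-\nabla f)$ at $x_0$. For $N=1$ it is zero.

The linear part of $\psi$ and the contributions of the $N(N-1)/2$ unordered pairs $\{i,l\}$ are mutually orthogonal. Each pair has variance $2m(\beta+o(1))$. Hence
\[
E[\psi^2]=mN(N-1)^2\alpha+mN(N-1)\beta+o(m)=mN\big((N-1)D+o(1)\big).
\]
By Equation~\ref{eq:compare}, $D\ge p\,(2\tau(N-1)+1)$, which implies $p\,(2N+1/\tau)\le(2+1/\tau)D$. Lemma~\ref{lem:R} then gives
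\[
\|E[NR\mid M,W,\theta]\|_{L^2}^2\le mN\big(10(2+1/\tau)\,bD+o(1)\big).
\]
Conditioning does not increase the norm of $\psi$. By the triangle inequality, Lemma~\ref{lem:vt} applies with
\[
\cI=D\big(\sqrt{N-1}+\sqrt{10(2+1/\tau)\,b}\,\big)^2 .
\]
The values of $D$ for $j=1,\dots,n$ add up to $(N-1)V_A+V_B$, which proves the theorem.
\end{proof}

\begin{theorem}
\label{thm:exp}
Under Assumptions~\ref{ass:limit} and~\ref{ass:bits}, Equation~\ref{eq:exp} holds for every $N\ge1$.
\end{theorem}
\begin{proof}
Take $H=(uv^\top+vu^\top)\Gamma$ and $\Delta=0$. Then $D=\alpha$ and $U=\sqrt N\ell$. By Lemma~\ref{lem:ell}, we may apply Lemma~\ref{lem:vt} with $\cI=\alpha-\gamma$. This is positive, since $\gamma\le\tau\beta/2\le\alpha/2$. Now use $\alpha^2/(\alpha-\gamma)\ge\alpha+\gamma$ and add over $j$.
\end{proof}

\subsection{Convergence analysis of SGD and the residual-only method}
\label{sec:upperproof}

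From here on, $\theta\in\cP_m$ is fixed. For large $m$, the iterates of Equation~\ref{eq:outer} are grid points within distance $2\rho$ of $x_0$. They take at most $(mt)^n$ values.

\begin{lemma}
\label{lem:outer}
Under Assumption~\ref{ass:limit}, suppose that $g(x)$ is computed from a fixed number $T$ of fresh samples and is unbiased for $\nabla f(x)$. Suppose also that, for a constant $V>0$,
\[
E\big[\|S_0^{-1}(g(x)-\nabla f(x))\|^2\big]\le(1+o(1))\,mV/T
\]
uniformly on $\cP_m$ and for $\|x-x_0\|\le2\rho$. Then $\lfloor t/T\rfloor$ steps of Equation~\ref{eq:outer} give $\limsup\cR\le V$.
\end{lemma}
\begin{proof}
We have $\nabla f(x)=S(x-x^*)$ and $\|S_0^{-1}S/m-I\|\le\delta'$ for some $\delta'=O(\delta)$. Projection does not increase the distance to $x^*$. Rounding adds at most $n/(mt)^2\le n/(ml)^2$ to its expected square. So $E_l=E[\|x_l-x^*\|^2]$ satisfies
\[
E_{l+1}\le\frac{(l-1+\delta')^2E_l+\varsigma}{l^2},\qquad \varsigma=(1+o(1))\frac{V}{mT}.
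\]
Put $C=\delta'^2\rho^2+\varsigma/(1-3\delta')$. Then $C=(1+o(1))\varsigma$, because $\delta^4=o(1/m)$, and $E_2\le C$. If $l\ge2$ and $E_l\le C/(l-1)$, then
\[
E_{l+1}\le\frac{(l-1+3\delta')C+\varsigma}{l^2}\le\frac Cl .
\]
Taking $l=\lfloor t/T\rfloor$ completes the proof.
\end{proof}

\begin{theorem}
\label{thm:sgd}
Under Assumption~\ref{ass:limit}, let $N\ge2$. Then Equation~\ref{eq:outer} with $g=\widehat{\nabla f}_N$ uses at most $\lceil n\log_2(mt)\rceil$ bits of memory for large $m$, and $\limsup\cR\le V_A+V_B/(N-1)$. Consequently, if $n\log_2(mt)\le s=o(m)$, the infimum of $\cR$ over $s$-bit methods converges to $V_A+V_B/(N-1)$.
\end{theorem}
\begin{proof}
Only the iterate is stored. By Equations~\ref{eq:ustat} and~\ref{eq:rows}, Lemma~\ref{lem:outer} applies with $T=N$ and $V=V_A+V_B/(N-1)$. The matching lower bound is Theorem~\ref{thm:main}.
\end{proof}

\begin{theorem}
\label{thm:res}
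Under Assumption~\ref{ass:limit}, suppose that $\log t=o(m)$. Fix $N\ge1$, $\varepsilon\in(0,1]$ and an integer $P\ge1$. For large $m$, the residual-only method can be run with at most $(m/P)(15+2\log_2K+3\log_2(1/\varepsilon))$ bits of memory, returning $x_0$ if its state overflows, so that $\limsup\cR\le(1+\varepsilon)PV_A$.
\end{theorem}
\begin{proof}
We first bound the error when overflow is ignored. Given $O$, the rotated samples come from the problem $(OZ,\Gamma)\in\cP_m$, which has the same minimizer. For this part we may therefore take $O=I$.

Fix $x$ with $\|x-x_0\|\le2\rho$, and put $v_x=(x,-1)$. Consider one block, and restrict $Z$ and the noise matrices $\Xi_i$ to its rows. If $\nu_i$ is the rounding error in $r_i$, then
\[
r_i=w_iZv_x+\tilde r_i,\qquad \tilde r_i=\sum_{l=1}^i(1-\zeta)^{i-l}(\zeta\,\Xi_lv_x+\nu_l).
\]
Since $\hat J_i$ is independent of $r_{i-1}$, the estimate in Equation~\ref{eq:g} is unbiased. The contribution of this block to the $j$-th coordinate of $\Lambda S_0^{-1}(g-\nabla f)$ is $X_1+X_2+X_3$, where
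\begin{gather*}
X_1=\sum_{i=1}^L\big(w_{i-1}(Zv_x)^\top\Xi_iu+w_{L-i}(Zu)^\top\Xi_iv_x\big),\\
X_2=\frac1\zeta\sum_{i=1}^Lw_{L-i}(Zu)^\top\nu_i,\qquad X_3=\sum_{i=1}^L(\Xi_iu)^\top\tilde r_{i-1}.
\end{gather*}
Each is a sum of martingale differences, and different blocks are independent. We have $0\le w_i\le1$, and the inner products $(Zu)^\top Zv_x$ add up to $o(m)$ over the blocks. Each coordinate of $\tilde r_i$ has variance at most $(\zeta^2v_x^\top\Gamma v_x+h^2/4)/\zeta\le(\frac54+o(1))\zeta\sigma^2$. Adding over the blocks and using Equation~\ref{eq:compare}, we obtain, up to factors $1+o(1)$,
\begin{gather*}
\sum E[X_1^2]\le Lm\alpha,\qquad
\sum E[X_2^2]\le\frac{Lmh^2\,u^\top\Phi u}{4\zeta^2}\le\frac\zeta4Lm\alpha,\\
\sum E[X_3^2]\le\frac54\zeta Lmp\le\frac\zeta\tau Lm\alpha .
\end{gather*}
Rounding the accumulator adds a centered error of size $O(1)$, which is negligible. Our parameters give $\sqrt\zeta/2+\sqrt{\zeta/\tau}\le0.15\varepsilon$ and $\Lambda\ge L-1/\zeta\ge(1-0.1\varepsilon)L$. By the triangle inequality, the $j$-th coordinate of $S_0^{-1}g$ has variance at most
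\[
(1+o(1))\Big(\frac{1+0.15\varepsilon}{1-0.1\varepsilon}\Big)^2\frac{m\alpha}L\le(1+o(1))(1+\varepsilon)\frac{m\alpha}L .
\]
Lemma~\ref{lem:outer} thus applies with $T=PL$ and $V=(1+\varepsilon)PV_A$.

We now count the states. For an unrotated sample $\hat Z$ we have $E[\|\hat Zv\|^2]\le(2K+o(1))m\sigma^2$. By Gaussian concentration, $\|\hat Zv\|^2\le3Km\sigma^2$ and $\|\hat Z\|=O(\sqrt m)$, except with probability $e^{-\Omega(m)}$. By concentration on the sphere, with the same exception, every block of $O\hat Zv$ then has squared norm at most $4Km'\sigma^2$. Call the run \textit{good} if these bounds hold for all $t$ samples.

In a good run, $\|x-x_0\|=o(1)$ implies that every block residual has norm at most $3\sigma\sqrt{Km'}$. The recursion for $r_i$ gives
\[
\|r_i\|\le3\sigma\sqrt{Km'}+h\sqrt{m'}/\zeta\le4\sigma\sqrt{Km'} .
\]
So $r_i/h$ is an integer vector whose entries have absolute values adding up to at most $\kappa m'$, where $\kappa=4\sqrt K\zeta^{-3/2}=4000K^2/\varepsilon^3$. The number of such vectors is at most
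\[
2^{m'}\binom{m'+\lfloor\kappa m'\rfloor}{m'}\le\big(2e(1+\kappa)\big)^{m'}\le\big(2^{14.5}K^2/\varepsilon^3\big)^{m'} .
\]
The accumulator is an integer vector in $\R^n$ of norm $O(m)$. Together with the iterate and an overflow flag, it needs $O(\log(mt))=o(m)$ bits. The total is within the stated budget.

Declare an overflow when the state leaves these ranges. This cannot happen in a good run, so it has probability at most $te^{-\Omega(m)}$. Returning $x_0$ in that case adds at most $mt^2\rho^2e^{-\Omega(m)}=o(1)$ to $\cR$.
\end{proof}

\section{Conclusion}

On linear Gaussian MCLS problems with many residuals, the excess error of SGD found by Pfeiffer and Sato is exactly the cost of passing only $o(m)$ bits between batches. No other summary of that size does better than their gradient estimate, even when the optimizer remembers everything it has received. Reducing the excess to a small fraction $\varepsilon$ of the error of IP takes $\Theta(m\log(1/\varepsilon))$ bits over subexponential horizons, and one rounded residual vector is enough.

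The exact optimal constant at a given positive number of bits per residual remains open. So does the case where the number of unknowns grows in proportion to the number of residuals.

\end{document}
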